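# CONVERGENCE CRITERIA AND COUNTEREXAMPLES FOR THE PENALTY METHOD IN A MEMBRANE HEMIVARIATIONAL INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the hemivariational inequality for a two-dimensional membrane in contact with an obstacle, penalized by a normal compliance law $p(x,r)$ which is only measurable in $x$. Sofonea and Tarzia proved that the penalized displacements converge in $H^1_0$. Under their assumptions, on a $C^{1,1}$ domain, we study how far this can be improved. The convergence is always uniform. Each law determines a set $\Omega_p$ such that, for every load, the contact pressures converge in $L^1$ if and only if the limit pressure vanishes outside $\Omega_p$. If $p(x,r)/r^{\bar m}$ is nonincreasing in $r$ for some $\bar m$, we identify this set: there $p(\cdot,r)$ is asymptotically constant at the length $\sqrt r$, up to sets of small capacity. If $p(x,r)$ and $p(y,r)$ are comparable for $|x-y|^2\le r$, then $\Omega_p$ also decides convergence in $H^2$. This gives sharp thresholds for variable exponent and double phase laws. Finally, we construct a law $a(x)r_+$, with $a$ smooth and positive except at one point, for which a constant load produces displacements that are unbounded in $W^{2,1}$, in every Hölder space and in every $W^{1,s}$ with $s>2$.

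**Keywords.** Elliptic hemivariational inequality; Penalty method; Contact pressure; Convergence criterion; Capacity.

**2020 Mathematics Subject Classification.** 35J87, 47J20, 74K15, 74M15.

## 1. Introduction

A rigid obstacle is often replaced by a stiff deformable layer, both in modelling and in computation. This is the normal compliance model of Contact Mechanics [12] and the penalty method for variational inequalities [11]. Convergence theorems in the energy norm, for variational and hemivariational inequalities, are given in [7, 14, 15, 16]; see [2] for a recent combination with finite elements. Convergence in this norm says little about the contact pressure, which involves second derivatives of the displacement.

More is known for penalties of a special form. If the penalty does not depend on the space variable, loads in $L^s$ give pressures bounded in $L^s$ [3, 4, 11]. For the linear operator $-\Delta+\lambda^{-1}a(x)$, the corresponding bound holds in $L^1$ for locally integrable $a\ge0$, and in $L^s$ when $a$ satisfies a reverse Hölder inequality with exponent $s$; see [1, 13]. These results do not cover general nonlinear laws whose shape varies from point to point. We know of no earlier necessary and sufficient condition for the convergence of the pressure for such laws.

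They are allowed in the membrane model of Sofonea and Tarzia [16, Section 5], which we study here. Let $\Omega\subset\mathbb R^2$ be a bounded domain with $C^{1,1}$ boundary $\Gamma$, let $V=H^1_0(\Omega)$, and set $K=\{v\in V:v\le g\}$ and $\widetilde K=\{v\in V:v\le\widetilde g\}$ for two constants $g$ and $\widetilde g$. We write $q^0$ and $\partial q$ for the Clarke directional derivative and subdifferential of a potential $q(x,\cdot)$. For $\lambda>0$, the two problems are the following.

**Problem $\mathscr P$.** *Find $u\in K$ such that*
$$\int_\Omega\big[\mu\nabla u\cdot\nabla(v-u)+q^0(u;v-u)\big]dx\ge\int_\Omega f_0(v-u)\,dx\quad\forall\,v\in K.$$

**Problem $\mathscr P_\lambda$.** *Find $u_\lambda\in\widetilde K$ such that, with $\sigma_\lambda=\lambda^{-1}p(\cdot,u_\lambda-g)$,*
$$\int_\Omega\big[\mu\nabla u_\lambda\cdot\nabla(v-u_\lambda)+q^0(u_\lambda;v-u_\lambda)\big]dx\ge\int_\Omega (f_0-\sigma_\lambda)(v-u_\lambda)\,dx\quad\forall\,v\in\widetilde K.$$

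The function $\sigma_\lambda$ is the contact pressure. It is proved in [16, Theorem 5.1] that $u_\lambda\to u$ in $V$ as $\lambda\to0$. All these solutions belong to $H^2(\Omega)$, so one may hope for a stronger norm and for the convergence of $\sigma_\lambda$. Both can fail, and we determine exactly when the pressures converge in $L^1$.

Section 2 collects the assumptions and some classical tools. In Section 3 we prove uniform convergence for every admissible law and, under a comparability condition on $p$, a pointwise bound for $\sigma_\lambda$. Section 4 contains the main result, Theorem 4.1. It is a criterion valid for every admissible law, and it takes an explicit form under a growth condition. In Section 5 we construct the example which shows that, in general, neither the integrability of the gradient nor the modulus of continuity can be improved.

## 2. Preliminaries

We denote by $\|\cdot\|_s$ the norm of $L^s(\Omega)$, by $|G|$ and $1_G$ the measure and the indicator of a set $G$, and by $B(x,\ell)$ an open disc. Inclusions involving $\Omega_p$ are understood up to null sets. We put $r_+=\max\{r,0\}$ and write $p(\psi)$ for $x\mapsto p(x,\psi(x))$. The constants $C$ may change from line to line.

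Functions in $H^2(\Omega)$ are continuous on $\overline\Omega$, and their first and second derivatives vanish a.e. on each level set. The centered Hardy–Littlewood maximal operator $\mathbf M$ is applied to functions extended by zero. It is of weak type $(1,1)$ and bounded on $L^s$ for $s>1$.

**Squares and capacity.** A dyadic square is a set $Q=2^{-j}(k+[0,1)^2)$ with $j\in\mathbb Z$ and $k\in\mathbb Z^2$. The open concentric square with twice its side is $2Q$. For a compact set $E\subset\overline Q$, let
$$\operatorname{cap}(E,2Q)=\inf\Big\{\int|\nabla\varphi|^2dx:\ \varphi\in C_c^\infty(2Q),\ \varphi\ge1\text{ on }E\Big\}.$$
This quantity is invariant under translations and dilations, and Lipschitz functions with compact support give the same infimum. If $Q$ has side $\ell$, integration along horizontal lines shows that

$$E\text{ meets each vertical line in length at most }2\ell\operatorname{cap}(E,2Q).\tag{2.1}$$

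In particular, $|E|\le2|Q|\operatorname{cap}(E,2Q)$.

**Elliptic inequalities.** We shall use four classical facts.

**Proposition 2.1.** (a) *Let $z\in H^2(\Omega)$ with $z\le0$ on $\Gamma$, and extend $z_+$ by zero. Then $\Delta z_+\ge1_{\{z>0\}}\Delta z$ in $\mathcal D'(\mathbb R^2)$. In particular, $\int_{\{z>0\}}\Delta z\,dx\le0$.*

(b) *If $v$ is continuous and $-\Delta v\le F$ in $\mathcal D'(\mathbb R^2)$, with $0\le F\in L^2(\mathbb R^2)$, then*
$$v(x)\le\frac1{\pi\ell^2}\int_{B(x,\ell)}v\,dy+\frac1{2\pi}\int_{B(x,\ell)}F(y)\log\frac{\ell}{|x-y|}\,dy.$$

(c) *$\|\psi\|_1+\|\nabla\psi\|_1\le C\|\Delta\psi\|_1$ for all $\psi\in C_c^\infty(\Omega)$.*

(d) *If $z\in V$ and $\Delta z\in L^s(\Omega)$ with $2\le s<\infty$, then $\|z\|_{W^{2,s}(\Omega)}\le C\|\Delta z\|_s$.*

Part (a) is Kato's inequality [10]. It is obtained by multiplying $\Delta z$ by $\varphi\min\{z_+/\delta,1\}$, with $0\le\varphi\in C_c^\infty(\mathbb R^2)$, and letting $\delta\to0$. Parts (b) and (c) follow from Green's representation formula. For (d), see [8, Chapter 9].

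**An existence and convergence result.** Let $c_0$ satisfy $\|v\|_2\le c_0\|\nabla v\|_2$ on $V$. We assume the following, for a.e. $x\in\Omega$.

$$\left\{\begin{array}{l}q(\cdot,r)\text{ is measurable},\ q(\cdot,0)\in L^1(\Omega),\ q(x,\cdot)\text{ is locally Lipschitz},\\ |\partial q(x,r)|\le\bar c_0+\bar c_1|r|,\\ (\zeta_1-\zeta_2)(r_1-r_2)\ge-L_q|r_1-r_2|^2\ \text{ for }\zeta_i\in\partial q(x,r_i),\text{ with }L_q\ge0.\end{array}\right.\tag{2.2}$$

$$\left\{\begin{array}{l}p:\Omega\times\mathbb R\to\mathbb R_+\text{ is measurable in }x,\\ p(x,\cdot)\text{ is nondecreasing and }L_p\text{-Lipschitz},\\ p(x,r)=0\text{ if and only if }r\le0.\end{array}\right.\tag{2.3}$$

$$c_0^2L_q<\mu,\qquad\widetilde g>g>0.\tag{2.4}$$

$$f_0\in L^2(\Omega).\tag{2.5}$$

These are conditions (5.10)–(5.14) of [16], without the trivial case $\widetilde g=g$, in which $u_\lambda=u$. Indeed, $q(x,r)+L_qr^2/2$ is convex in $r$, so $q(x,\cdot)$ is regular. Its right derivative is $q'_+(x,r)=\max\partial q(x,r)$.

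**Theorem 2.1** ([16, Theorem 5.1]). *Under (2.2)–(2.5), Problems $\mathscr P$ and $\mathscr P_\lambda$ are uniquely solvable, and $u_\lambda\to u$ in $V$ as $\lambda\to0$.*

By the subdifferential calculus for convex integral functionals, there is $\zeta_\lambda\in L^2(\Omega)$, with $\zeta_\lambda\in\partial q(u_\lambda)$ a.e., such that $u_\lambda$ solves the classical obstacle problem on $\widetilde K$ with load $f_0-\zeta_\lambda-\sigma_\lambda$. An obstacle problem with constant obstacle and load in $L^2$ has its solution in $H^2(\Omega)$ [3, 11]. Hence
$$-\mu\Delta u_\lambda+\zeta_\lambda+\sigma_\lambda+\nu_\lambda=f_0,\qquad\nu_\lambda\ge0,\qquad\nu_\lambda=0\text{ on }\{u_\lambda<\widetilde g\}.\tag{2.6}$$
Similarly, $u\in H^2(\Omega)$, and $f_0+\mu\Delta u$ is the sum of a selection of $\partial q(u)$ and a nonnegative pressure which vanishes on $\{u<g\}$. This splitting need not be unique if $q(x,\cdot)$ has a corner at $g$. We take the smallest pressure,
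$$\sigma=\big(f_0+\mu\Delta u-q'_+(u)\big)_+,\qquad\zeta=f_0+\mu\Delta u-\sigma.\tag{2.7}$$
These functions do not depend on $p$, and
$$-\mu\Delta u+\zeta+\sigma=f_0,\qquad\zeta\in\partial q(u),\qquad\sigma=0\text{ on }\{u<g\}.\tag{2.8}$$

## 3. Convergence Results

Our first result needs no additional assumption.

**Theorem 3.1.** *Assume (2.2)–(2.5). Then, as $\lambda\to0$:*

a) *$u_\lambda\ge u$, and $u_\lambda\to u$ uniformly on $\overline\Omega$.*

b) *$\zeta_\lambda\to\zeta$ in $L^s(\Omega)$ for every $s<\infty$.*

c) *$\sigma_\lambda\to\sigma$ in $\mathcal D'(\Omega)$, and $\int_\Omega\sigma_\lambda\,dx\to\int_\Omega\sigma\,dx$.*

For the second, we assume that there is $C_p\ge1$ such that, for $x,y$ outside a null set,
$$p(x,r)\le C_p\,p(y,r)\quad\text{whenever }|x-y|^2\le r\le1.\tag{3.1}$$
This resembles condition (A1) for generalized Orlicz spaces [9].

**Theorem 3.2.** *Assume (2.2)–(2.5) and (3.1). Then $\sigma_\lambda\le C(1+\mathbf Mf_0)$ a.e. for all small $\lambda$, with $C$ independent of $\lambda$.*

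The proofs use two lemmas.

**Lemma 3.1.** *If $z\in H^2(\Omega)\cap V$ and $-\mu\Delta z\le L_qz$ a.e. on $\{z>0\}$, then $z\le0$.*

*Proof.* Multiplication by $z_+$ gives $\mu\|\nabla z_+\|_2^2\le c_0^2L_q\|\nabla z_+\|_2^2$. Now use (2.4). □

The next lemma is a nondegeneracy estimate, proved by an iteration of De Giorgi type.

**Lemma 3.2.** *Let $v\ge0$ be continuous with compact support in $\mathbb R^2$. Suppose that $\Delta v\ge\tau1_{\{v>0\}}-F$, where $\tau>0$ and $0\le F\in L^2(\mathbb R^2)$. If $v(x_0)>0$, then $\tau\le C\,\mathbf MF(x_0)$, with an absolute constant $C$.*

*Proof.* Put $b=\mathbf MF(x_0)$, $B_\ell=B(x_0,\ell)$ and $N_\ell=\{v>0\}\cap B_{\ell/2}$. Let $A(\ell)$ be the mean of $v$ on $B_\ell$. Testing with a cutoff between $B_{\ell/2}$ and $B_\ell$ gives
$$\tau|N_\ell|\le C\big(A(\ell)+b\ell^2\big).$$
Proposition 2.1(b) with radius $\ell/2$ and Young's convolution inequality give
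$$\|v\|_{L^2(B_{\ell/2})}\le C\ell\big(A(\ell)+b\ell^2\big).$$
Also $A(\ell/2)\le C\ell^{-2}|N_\ell|^{1/2}\|v\|_{L^2(B_{\ell/2})}$. Therefore $Y(\ell)=A(\ell)/(\tau\ell^2)$ satisfies
$$Y(\ell/2)\le C_1\big(Y(\ell)+b/\tau\big)^{3/2}.$$

Choose $\delta>0$ with $C_1(2\delta)^{3/2}\le\delta$. Since $v$ is bounded, $Y(\ell)\le\delta$ for some large $\ell$. If $b\le\delta\tau$, induction gives $Y(2^{-j}\ell)\le\delta$ for all $j$, and hence $v(x_0)=0$. Thus $b>\delta\tau$. □

*Proof of Theorem 3.1.* a) Let $w=u_\lambda-u$. On $\{w<0\}$ we have $\sigma_\lambda=\nu_\lambda=0$. By (2.2), (2.6) and (2.8), Lemma 3.1 applies to $-w$, so $w\ge0$.

On $\{w>0\}$ we have $-\mu\Delta w\le L_qw+\sigma$. Proposition 2.1(a), (b) yield
$$\|w\|_\infty\le C\ell^{-1}\|w\|_2+C\ell\big(\|w\|_2+\|\sigma\|_2\big)\quad\forall\,\ell>0.$$
We let $\lambda\to0$, using Theorem 2.1, and then $\ell\to0$. This proves a). Consequently, there is $\lambda_0>0$ such that
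$$u_\lambda\le g+1,\qquad\nu_\lambda=0,\qquad\|\zeta_\lambda\|_\infty\le C\qquad\forall\,\lambda\le\lambda_0.\tag{3.2}$$
From now on, $\lambda\le\lambda_0$.

b) If $\lambda'<\lambda$, then $\sigma_{\lambda'}\ge\sigma_\lambda$ on $\{u_{\lambda'}>u_\lambda\}$. Lemma 3.1 gives $u_{\lambda'}\le u_\lambda$.

Take $\lambda_n\downarrow0$ and let $N=\bigcap_n\{u_{\lambda_n}>u\}$. On $N$, the convexity of $q(x,r)+L_qr^2/2$ implies $\zeta_{\lambda_n}\to q'_+(u)$. At a.e. point outside $N$, for large $n$, we have $u_{\lambda_n}=u$, $\Delta u_{\lambda_n}=\Delta u$ and $\sigma_{\lambda_n}=0$. There
$$\zeta_{\lambda_n}=f_0+\mu\Delta u\le q'_+(u).$$
Thus $\zeta_{\lambda_n}$ converges a.e. and boundedly to some $\zeta^*$.

By (2.6), $\sigma_{\lambda_n}\to\sigma^*=f_0+\mu\Delta u-\zeta^*$ in $\mathcal D'(\Omega)$, so $\sigma^*\ge0$. Comparison with (2.7), on $N$ and outside $N$, shows that $\sigma^*=\sigma$ and $\zeta^*=\zeta$. The sequence was arbitrary, so b) follows.

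c) Convergence in $\mathcal D'(\Omega)$ was just proved. The integrals converge because, by a), $\sigma_\lambda$ vanishes outside the compact set $\{u\ge g/2\}\subset\Omega$ for small $\lambda$. □

*Proof of Theorem 3.2.* Let $w=u_\lambda-g$. Take $x_0$ outside the exceptional null sets with $w(x_0)>0$, and let $0<r<w(x_0)$. Put $z(x)=w(x)-r-|x-x_0|^2$. On $\{z>0\}$ we have $\max\{r,|x-x_0|^2\}\le w(x)\le1$, so
$$\sigma_\lambda(x)\ge\frac{p(x_0,w(x))}{C_p\lambda}\ge\frac{p(x_0,r)}{C_p\lambda}=:\tau.$$
By (2.6) and (3.2), $\mu\Delta z\ge\tau-F$ on this set, where $F=(|f_0|+C)1_\Omega$. Proposition 2.1(a) and Lemma 3.2, with $v=\mu z_+$, give $\tau\le C(1+\mathbf Mf_0(x_0))$. Finally, let $r\uparrow w(x_0)$. □

**Remark 3.1.** A constant load can force contact on any compact set $D\subset\Omega$. Take $\phi\in C_c^\infty(\Omega)$ with $0\le\phi\le g$ and $\phi=g$ on $D$, and put
$$M_0=\bar c_0+\bar c_1(g+1),\qquad f_0=\mu\|\Delta\phi\|_\infty+M_0+2.\tag{3.3}$$
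On $\{\phi>u\}$ we have $\sigma=0$ and $\zeta\le M_0+L_q(\phi-u)$. Lemma 3.1 gives $u\ge\phi$. Hence $u=g$ and $\sigma\ge2$ a.e. on $D$.

## 4. A Convergence Criterion

We begin with objects which depend only on $\Omega$ and $p$. For $0\le\theta\in L^1(\Omega)$ and $t>0$, let
$$e_t(\theta)=\inf_{\psi\in C_c^\infty(\Omega)}\Big(\|\Delta\psi\|_1+\|t^{-1}p(\psi)-\theta\|_1\Big).\tag{4.1}$$
Since $p$ is Lipschitz in $r$, compactly supported $H^2$ functions give the same infimum. Set
$$\mathscr A_p=\{\theta:\ e_t(\theta)\to0\text{ as }t\to0\},\qquad\Omega_p=\bigcup_n\{\theta_n>0\},$$
where $\{\theta_n\}$ is an $L^1$-dense sequence in $\mathscr A_p$. Thus $\Omega_p$ is the smallest set, up to null sets, outside which every element of $\mathscr A_p$ vanishes.

**Definition 4.1.** Let $0<\varepsilon<1$ and $t>0$. A dyadic square $Q\subset\Omega$ of side $\ell\le\varepsilon$ is *$(\varepsilon,t)$-homogeneous* if there are $r\in(0,\varepsilon\ell^2]$ and a compact set $E\subset\overline Q$ such that
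$$\operatorname{cap}(E,2Q)<\varepsilon,\qquad\int_{Q\setminus E}\Big|\frac{p(x,r)}t-1\Big|\,dx\le\varepsilon|Q|.\tag{4.2}$$
Let $\mathcal H(\varepsilon,t)$ be the union of these squares. The law $p$ is *asymptotically homogeneous* on a measurable set $G\subset\Omega$ if, for every $\varepsilon$, we have $|G\setminus\mathcal H(\varepsilon,t)|\to0$ as $t\to0$.

For given data and $2\le s<\infty$, consider the statements

$(S_1)$ $\quad\sigma_\lambda\to\sigma$ in $L^1(\Omega)$;

$(S_2)$ $\quad\{\sigma>0\}\subset\Omega_p$;

$(S_3)$ $\quad p$ is asymptotically homogeneous on $\{\sigma>0\}$;

$(S_4)$ $\quad u_\lambda\to u$ in $W^{2,s}(\Omega)$.

We also need a growth condition: for some $\bar m>0$ and a.e. $x\in\Omega$,
$$r\mapsto p(x,r)/r^{\bar m}\quad\text{is nonincreasing on }(0,1].\tag{4.3}$$

**Theorem 4.1.** *Assume (2.2)–(2.5). Then:*

a) *$(S_1)$ and $(S_2)$ are equivalent, and both follow from $(S_3)$.*

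b) *If (4.3) holds, then $(S_1)$, $(S_2)$ and $(S_3)$ are equivalent.*

c) *If (3.1) holds and $f_0\in L^s(\Omega)$, then $(S_1)$ and $(S_4)$ are equivalent.*

We first prove three lemmas about the law $p$. We repeatedly use the inequality
$$0\le p(\chi\psi)\le p(\psi)\quad\text{if }0\le\chi\le1.\tag{4.4}$$

**Lemma 4.1.** *The set $\mathscr A_p$ consists of all nonnegative integrable functions which vanish outside $\Omega_p$.*

*Proof.* We have $|e_t(\theta)-e_t(\theta')|\le\|\theta-\theta'\|_1$ and $e_t(c\theta)\le\max\{1,c\}e_{ct}(\theta)$ for $c>0$. Hence $\mathscr A_p$ is closed and invariant under positive multiples.

We claim that $\sum_{i=1}^n\theta^i1_{G_i}\in\mathscr A_p$ whenever $\theta^i\in\mathscr A_p$ and the measurable sets $G_i\subset\Omega$ are disjoint. By closedness we may take the $G_i$ compact. Choose $\psi^i_t\in C_c^\infty(\Omega)$ with $\Delta\psi_t^i\to0$ and $t^{-1}p(\psi_t^i)\to\theta^i$ in $L^1$. Let $\chi_i\in C_c^\infty(\Omega;[0,1])$ equal $1$ on $G_i$ and have disjoint supports.

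By Proposition 2.1(c), $\psi_t=\sum_i\chi_i\psi_t^i$ satisfies $\|\Delta\psi_t\|_1\to0$. Then (4.4) gives
$$\limsup_{t\to0}e_t\Big(\sum_i\theta^i1_{G_i}\Big)\le\sum_i\int_{\operatorname{supp}\chi_i\setminus G_i}\theta^i\,dx.$$
The right side can be made arbitrarily small, which proves the claim.

Now let $0\le\theta\in L^1(\Omega)$ vanish outside $\Omega_p$. Partition $\Omega_p$ into sets $G_n\subset\{\theta_n>0\}$, and approximate $\theta/\theta_n$ from below by simple functions on each $G_n$. This exhibits $\theta$ as an $L^1$ limit of sums covered by the claim. □

**Lemma 4.2.** *If $p$ is asymptotically homogeneous on $G$, then $G\subset\Omega_p$.*

*Proof.* *Step i) A test function on one square.* Let $Q,\ell,r,E$ be as in Definition 4.1. Take $\varphi\in C_c^\infty(2Q)$ with $\varphi\ge1$ on $E$ and $\int|\nabla\varphi|^2<\varepsilon$, and let $c\in(1/2,1)$ be a regular value of $\varphi$. Let $h$ be the continuous function which equals $1$ on $\{\varphi\ge c\}$, vanishes on $\partial(2Q)$, and is harmonic in the rest of $2Q$. By Dirichlet's principle, $\int|\nabla h|^2\le4\varepsilon$.

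Fix $T\in C^\infty(\mathbb R;[0,1])$ with $T=1$ on $(-\infty,1/4]$ and $T=0$ on $[1/2,\infty)$. Then $\eta=T(h)$ is smooth, vanishes on $E$, and satisfies $\Delta\eta=T''(h)|\nabla h|^2$. Using also Poincaré's inequality for $h$, we get
$$\int_{2Q}\big(|\Delta\eta|+|\nabla\eta|^2\big)dx\le C\varepsilon,\qquad|\{\eta\ne1\}|\le C\varepsilon|Q|.$$

Choose a smooth $\chi$, with values in $[0,1]$ and support in the interior of $Q$, such that
$$|Q\cap\{\chi\ne1\}|\le\sqrt\varepsilon\,|Q|,\qquad\int\big(|\Delta\chi|+|\nabla\chi|^2\big)dx\le C/\sqrt\varepsilon.$$
Put $\psi_Q=r\chi\eta$. Then $\|\Delta\psi_Q\|_1\le Cr/\sqrt\varepsilon\le C\sqrt\varepsilon\,|Q|$. Moreover, on $Q$,
$$|t^{-1}p(\psi_Q)-1|\le1_{\{\chi\eta\ne1\}}+1_{Q\setminus E}\,|t^{-1}p(\cdot,r)-1|.$$
Consequently,
$$\|\Delta\psi_Q\|_1+\|t^{-1}p(\psi_Q)-1_Q\|_1\le C\sqrt\varepsilon\,|Q|.\tag{4.5}$$

*Step ii) Summation.* We may assume that $G$ is compact. Among the $(\varepsilon,t)$-homogeneous squares which meet $G$, the maximal ones are disjoint and cover $G\cap\mathcal H(\varepsilon,t)$. Select finitely many whose union $U$ covers this set up to measure $\varepsilon$. Summing the functions $\psi_Q$ gives $e_t(1_U)\le C\sqrt\varepsilon\,|\Omega|$.

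The set $U$ lies in the $2\varepsilon$-neighborhood $G_{2\varepsilon}$ of $G$. Hence
$$\limsup_{t\to0}e_t(1_G)\le C\sqrt\varepsilon\,|\Omega|+\varepsilon+|G_{2\varepsilon}\setminus G|.$$
Letting $\varepsilon\to0$, we obtain $1_G\in\mathscr A_p$. □

**Lemma 4.3.** *If (4.3) holds, then $p$ is asymptotically homogeneous on $\Omega_p$.*

*Proof.* *Step i) Nonnegative test functions.* Put $G=\Omega_p$. By Lemma 4.1 there are $\psi_t\in C_c^\infty(\Omega)$ such that
$$F_t:=|\Delta\psi_t|+|t^{-1}p(\psi_t)-1_G|\to0\quad\text{in }L^1(\Omega).$$
We may take $\psi_t\ge0$. Indeed, let $T$ be smooth and convex, with $T=0$ on $(-\infty,0]$, $0\le T'\le1$ and $|T(r)-r_+|\le t^2$. Then $\Delta T(\psi_t)\ge-|\Delta\psi_t|$ and $\int\Delta T(\psi_t)=0$, so $\|\Delta T(\psi_t)\|_1\le2\|\Delta\psi_t\|_1$. Replacing $\psi_t$ by $T(\psi_t)$ changes $t^{-1}p(\psi_t)$ by at most $L_pt$.

*Step ii) Good points.* Fix $\varepsilon\in(0,1)$. Choose $\gamma\in(0,1/4)$ with $(1-2\gamma)^{-\bar m}\le1+\varepsilon/2$. By Harnack's inequality, there is $L>5/\sqrt\varepsilon$ such that every nonnegative harmonic function $h$ on $B(0,L)$ satisfies
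$$|h(0)-1|\le\gamma/2\quad\Longrightarrow\quad|h-1|\le\gamma\ \text{ on }B(0,5/\sqrt\varepsilon).\tag{4.6}$$
Let $\kappa\in(0,\varepsilon/32)$ be small, depending only on $\varepsilon,\gamma,L$, as specified below.

For $0<\delta\le\varepsilon$, let $G^\delta$ be the set of $x\in G$ such that every dyadic square $Q\ni x$ of side at most $\delta$ lies in $\Omega$ and satisfies $|Q\setminus G|\le\kappa|Q|$. Then $|G\setminus G^\delta|\to0$ as $\delta\to0$. Call $x\in G^\delta$ *good* if
$$F_t(x)\le\kappa,\qquad\mathbf MF_t(x)\le\kappa,\qquad\psi_t(x)\le\varepsilon\delta^2/4.$$
By the weak type inequality and Proposition 2.1(c), the measure of the other points of $G^\delta$ tends to zero with $t$. It suffices to show that a.e. good point belongs to $\mathcal H(\varepsilon,t)$.

*Step iii) The square and the exceptional set.* Let $x$ be good and put $r=\psi_t(x)$. Then $r>0$, because $p(x,r)\ge(1-\kappa)t$. Let $Q\ni x$ be the dyadic square whose side satisfies $r/\varepsilon\le\ell^2<4r/\varepsilon$. Thus $\ell<\delta$. The function $W(y)=\psi_t(x+\sqrt r\,y)/r$ satisfies
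$$W\ge0,\qquad W(0)=1,\qquad\int_{B(0,\rho)}|\Delta W|\,dy\le\kappa\pi\rho^2\quad\forall\,\rho>0.$$
In the variable $y$, the square $Q$ becomes a square $Q'$ of side at least $1$, with $2Q'\subset B(0,5/\sqrt\varepsilon)$.

On $B(0,L)$ write $W=h+Z$, where $h\ge0$ is harmonic and $Z=0$ on the boundary. Green's formula gives
$$|Z(0)|\le\int_0^L\frac1{2\pi\rho}\int_{B(0,\rho)}|\Delta W|\,dy\,d\rho\le\frac{\kappa L^2}4.$$
We require $\kappa L^2\le2\gamma$, so that (4.6) applies.

Set $E'=\overline{Q'}\cap\{|Z|\ge\gamma\}$. Multiplying $\Delta Z=\Delta W$ by the truncation of $Z$ at $\pm\gamma$, we find that $\varphi=\min\{|Z|/\gamma,1\}$ satisfies $\int|\nabla\varphi|^2\le\pi\kappa L^2/\gamma$. A cutoff between $Q'$ and $2Q'$ and Poincaré's inequality on $B(0,L)$ then give
$$\operatorname{cap}(E',2Q')\le C\kappa L^4/\gamma.$$
We require the right side to be less than $\varepsilon$. Then $E=x+\sqrt r\,E'$ satisfies the first condition in (4.2).

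*Step iv) Homogeneity.* On $Q\setminus E$ we have $|\psi_t/r-1|\le2\gamma$ and $\psi_t\le1$. Monotonicity and (4.3) imply $|p(\cdot,r)-p(\psi_t)|\le\frac\varepsilon2p(\psi_t)$ there. Since $Q\subset B(x,\sqrt2\ell)$,
$$\int_{Q\setminus E}\Big|\frac{p(\cdot,r)}t-1\Big|\le2\int_QF_t+2|Q\setminus G|+\frac\varepsilon2|Q|\le\Big(4\pi\kappa+2\kappa+\frac\varepsilon2\Big)|Q|\le\varepsilon|Q|.$$
Hence $Q$ is $(\varepsilon,t)$-homogeneous. □

*Proof of Theorem 4.1.* By Lemma 4.1, $(S_2)$ means that $\sigma\in\mathscr A_p$.

*Step i) $(S_2)$ implies $(S_1)$.* We use an $L^1$ comparison in the spirit of [4]. For $\psi\in C_c^\infty(\Omega)$, put $P=\lambda^{-1}p(\psi)$ and $D=\{u+\psi>u_\lambda\}$. Proposition 2.1(a), applied to $u+\psi-u_\lambda$, gives
$$\int_D(\sigma-\sigma_\lambda)\,dx\le\mu\|\Delta\psi\|_1+\|\zeta_\lambda-\zeta\|_1.$$
On $D$ we have $u_\lambda-g<\psi$, so $\sigma_\lambda\le P$. On $\{\sigma>0\}\setminus D$ we have $u=g$, so $\sigma_\lambda\ge P$. Therefore
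$$(\sigma-\sigma_\lambda)_+\le1_D(\sigma-\sigma_\lambda)+|P-\sigma|\quad\text{a.e. in }\Omega.$$
Integrating and minimizing over $\psi$, we obtain
$$\|(\sigma-\sigma_\lambda)_+\|_1\le\max\{1,\mu\}\,e_\lambda(\sigma)+\|\zeta_\lambda-\zeta\|_1\to0.$$
Since $\int(\sigma_\lambda-\sigma)\to0$ by Theorem 3.1, $(S_1)$ follows.

*Step ii) $(S_1)$ implies $(S_2)$.* Under $(S_1)$, we have $\Delta u_\lambda\to\Delta u$ in $L^1(\Omega)$. For $\chi\in C_c^\infty(\Omega;[0,1])$, use $\psi=\chi(u_\lambda-g)$ in (4.1). Theorem 2.1 and (4.4) give
$$\limsup_{\lambda\to0}e_\lambda(\sigma)\le\|\Delta(\chi(u-g))\|_1+\int_{\{\chi<1\}}\sigma\,dx.\tag{4.7}$$

Let $\Lambda=\{u=g\}$, a compact subset of $\Omega$. Let $U_\ell$ be the union of the dyadic squares $Q$ of side $\ell$ with $|Q\cap\Lambda|\ge|Q|/2$. By Lebesgue's density theorem, $|U_\ell\triangle\Lambda|\to0$ as $\ell\to0$. Both $u-g$ and $\nabla u$ vanish on at least half of each such square. Two applications of Poincaré's inequality give
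$$\ell^{-2}\|u-g\|_{L^1(Q)}+\ell^{-1}\|\nabla u\|_{L^1(Q)}\le C\|D^2u\|_{L^1(Q)}.$$

Fix $\delta>0$ and $\chi_0\in C_c^\infty((0,1)^2;[0,1])$ with $|\{\chi_0=1\}|\ge1-\delta$. Let $\chi$ be the sum of the rescaled copies of $\chi_0$ on these squares. Then
$$\|\Delta(\chi(u-g))\|_1\le C_\delta\int_{U_\ell\setminus\Lambda}|D^2u|\,dx,\qquad|\Lambda\cap\{\chi<1\}|\le|\Lambda\setminus U_\ell|+\delta|\Omega|.$$
Since $\sigma=0$ outside $\Lambda$, letting $\ell\to0$ and then $\delta\to0$ in (4.7) shows that $\sigma\in\mathscr A_p$.

*Step iii) Conclusion.* Lemmas 4.2 and 4.3 complete the proofs of a) and b). In c), Theorem 3.2 dominates $\sigma_\lambda$ by a fixed function in $L^s(\Omega)$. Thus $(S_1)$ implies $\sigma_\lambda\to\sigma$ in $L^s(\Omega)$. Since
$$\mu\Delta(u_\lambda-u)=(\sigma_\lambda-\sigma)+(\zeta_\lambda-\zeta),$$
Theorem 3.1 b) and Proposition 2.1(d) give $(S_4)$. The same identity gives the converse. □

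**Corollary 4.1.** *Assume (2.2)–(2.4). Suppose that, for a.e. $x\in\Omega$ and every $R>0$,*
$$\lim_{r\to0^+}\frac1r\int_{B(x,R\sqrt r)}\Big|\frac{p(y,r)}{p(x,r)}-1\Big|\,dy=0.\tag{4.8}$$
*Then $(S_1)$ holds for every $f_0\in L^2(\Omega)$. This applies to every admissible law of the form $p(x,r)=a(x)\beta(r)$.*

*Proof.* Fix such an $x$ and $\varepsilon\in(0,1)$. For small $t$, choose $r$ with $p(x,r)=t$; then $r\to0$ with $t$. By (4.8), the dyadic square containing $x$ with $r/\varepsilon\le\ell^2<4r/\varepsilon$ is $(\varepsilon,t)$-homogeneous for small $t$, with $E=\emptyset$. Hence $p$ is asymptotically homogeneous on $\Omega$. For $p=a\beta$, condition (4.8) holds at the Lebesgue points of $a$ where $a\ne0$. □

We now give two applications, writing $\hat r=\min\{r_+,1\}$. The thresholds resemble those known for variable exponent and double phase energies [6, 17], although here the energy is quadratic in the gradient.

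**Example 4.1.** Let $p(x,r)=\hat r^{\,m(x)}$, where $m\ge1$ is continuous on $\overline\Omega$ with modulus of continuity $\omega_m$. Then (2.3) and (4.3) hold. If $\omega_m(d)\log(1/d)$ is bounded as $d\to0$, then (3.1) holds. If it tends to zero, then (4.8) holds too, and *$u_\lambda\to u$ in $H^2(\Omega)$ for every load.*

Boundedness is not enough. Take
$$m(x)=2+\sum_{k\ge2}\frac{\cos(e^{k!}x_1)}{k!}\in[4-e,\,e].$$
Splitting the sum at $k!=\frac12\log(1/d)$ gives $\omega_m(d)\le\sqrt d+8/\log(1/d)$ for $d<1$. We claim that, for $\varepsilon=1/200$, $t=e^{-k!}$ and large $k$, no square is $(\varepsilon,t)$-homogeneous.

Suppose that $Q$ is such a square. By (2.1), (4.2) and Markov's inequality,
$$|\log(p(x,r)/t)|\le1/20\quad\text{on }Q\setminus N,\qquad\text{where }|N|\le27\varepsilon|Q|<|Q|/4.\tag{4.9}$$
Thus $\tau=\log(1/r)$ satisfies $k!/4\le\tau\le k!$, and $\ell\ge\sqrt r\ge e^{-k!/2}$.

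Put $d=\pi e^{-k!}$ and $x'=x+(d,0)$. This translation reverses the sign of the $k$th cosine. It changes the rest of the series by at most $de^{(k-1)!}+4/(k+1)!$. Hence, uniformly in $x$,
$$\tau|m(x')-m(x)|\ge\tfrac12|\cos(e^{k!}x_1)|-o(1).$$
Since $d/\ell\to0$, the points $x\in Q$ with $x'\in Q$ and $|\cos(e^{k!}x_1)|\ge1/2$ fill at least half of $Q$. For each of them the left side exceeds $1/10$, so $x$ or $x'$ lies in $N$. This gives $|N|\ge|Q|/4$, a contradiction.

By Theorem 4.1 b), *$(S_1)$ fails for every load with $\sigma\ne0$.* For these loads $u_\lambda$ does not converge in $H^2(\Omega)$, although it stays bounded there by Theorem 3.2.

**Example 4.2.** Let $p(x,r)=a(x)\hat r^{\,m_1}+\hat r^{\,m_2}$, where $1\le m_1<m_2$, and let $0<\alpha\le1$. We show that *$u_\lambda\to u$ in $H^2(\Omega)$ for all loads and all nonnegative $a\in C^{0,\alpha}(\overline\Omega)$ if and only if $m_2-m_1\le\alpha/2$.* Note that (2.3) and (4.3) hold.

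Suppose that $m_2-m_1\le\alpha/2$. Hölder continuity gives (3.1), and (4.8) is clear where $a(x)>0$. At a density point of $\{a=0\}$, the mean of $a$ on $B(x,R\sqrt r)$ is $o(r^{\alpha/2})$, so (4.8) holds there too.

Suppose now that $m_2-m_1>\alpha/2$. Let
$$J=\{z\in\mathbb R:\operatorname{dist}(z,2^{-j}\mathbb Z)\ge2^{-j}j^{-2}\ \ \forall\,j\ge j_0\},\qquad a(x)=\operatorname{dist}(x_1,J)^\alpha.$$
For large $j_0$, the set $N=\{x\in\Omega:a(x)=0\}$ has positive measure. Let $\varepsilon$ be small, and suppose that $Q$ is $(\varepsilon,t)$-homogeneous, with side $\ell=2^{-j}$ and $|Q\cap N|\ge|Q|/2$. Integrating (4.2) over $(Q\cap N)\setminus E$ gives $t\le2r^{m_2}$.

On the strip of width $\ell/(2j^2)$ along the left side of $Q$, we have $a\ge(\ell/(2j^2))^\alpha$. Since $r\le\ell^2$ and $j$ is large, on this strip
$$p(x,r)/t\ge\tfrac12(2j^2)^{-\alpha}\ell^{\,\alpha-2(m_2-m_1)}\ge1+4j^2.$$
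By (2.1), $E$ covers at most half of the strip. The integral in (4.2) is therefore at least $|Q|$, a contradiction.

The density theorem and Lemma 4.3 now give $|N\cap\Omega_p|=0$. By Remark 3.1, there is a constant load for which $(S_2)$, and hence $(S_1)$, fails.

We close the section with two comments. First, the set $\Omega_p$ does not depend on $f_0$, $q$, $\mu$, $g$ or $\widetilde g$. If the pressures converge for one choice of these data, they converge for every choice whose limit pressure is carried by the same set $\{\sigma>0\}$.

Second, (4.3) cannot be omitted from part b). Let $p(x,r)=e^{-c(x)/r}$ for $r>0$, where $c(x)=c_*+x_1\ge1$ on $\Omega$. The functions $\psi_t=\chi c/\log(1/t)$, with $\chi\in C_c^\infty(\Omega;[0,1])$, show that $1_{\{\chi=1\}}\in\mathscr A_p$. Hence $\Omega_p=\Omega$. However, the first inequality in (4.9) holds only on a strip of width $r/10$, so no square is $(1/200,t)$-homogeneous.

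## 5. An Example

For a law $a(x)\beta(r)$, we now know that $u_\lambda\to u$ in $V$ and uniformly, and that $\sigma_\lambda\to\sigma$ in $L^1(\Omega)$. Each of these three statements is optimal in its scale, even for $\beta(r)=r_+$ and smooth data.

**Theorem 5.1.** *Assume (2.2) and (2.4). Let $\beta$ satisfy (2.3) and be independent of $x$, and let $x_*\in\Omega$. Let $\omega:(0,\infty)\to(0,\infty)$ satisfy $\omega(0^+)=0$, and let $\Phi:\mathbb R_+\to\mathbb R_+$ be continuous with $\Phi(\tau)/\tau\to\infty$ as $\tau\to\infty$. Then there are a constant load $f_0$, a function $a\in C^\infty(\overline\Omega)$ which is positive except at $x_*$, and a sequence $\lambda_k\to0$ such that, for $p(x,r)=a(x)\beta(r)$, each of the quantities*
$$\sup_{x\ne y}\frac{|u_{\lambda_k}(x)-u_{\lambda_k}(y)|}{\omega(|x-y|)},\quad\int_\Omega\Phi(|\nabla u_{\lambda_k}|^2)\,dx,\quad\int_\Omega\Phi(\sigma_{\lambda_k})\,dx,\quad\int_\Omega|D^2u_{\lambda_k}|\,dx\tag{5.1}$$
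*tends to infinity.*

We place $n$ stiff discs, with radii exponentially small in $n$, inside a soft region. This is the critical scaling of Cioranescu and Murat for perforated domains [5].

*Proof.* Let $D\subset\Omega$ be a closed disc centered at $x_*$. Take $f_0$ from (3.3) and put $M_1=f_0+M_0$. For any admissible $a$ and all small $\lambda$, Remark 3.1, Theorem 3.1 and (3.2) show that $w=u_\lambda-g$ satisfies
$$0\le w\le1,\qquad2\le-\mu\Delta w+\lambda^{-1}a\beta(w)\le M_1\qquad\text{in }D.\tag{5.2}$$

*Step i) Barriers in one disc.* Let $B=B(x_0,\ell)\subset D$ and $n\ge1$. Put
$$\gamma=\frac{\ell^2}{32\mu},\quad R=2\ell e^{-8n},\quad\rho=\frac{2\ell}3e^{-32n},\quad y_i=x_0+\Big(\frac{i\ell}{4n},0\Big),\quad1\le i\le n.$$
Since $R\le\ell/(8n)$, the discs $B(y_i,R)$ are disjoint and lie in $B(x_0,\ell/2)$. Let $B'=B\setminus\bigcup_i\overline B(y_i,3\rho)$. Suppose that (5.2) holds and that
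$$\frac{a\beta(\gamma)}\lambda\ge M_1+\frac{4\mu}{\rho^2}\ \text{ on each }B(y_i,2\rho),\qquad\frac{a\beta(1)}\lambda\le1\ \text{ on }B'.\tag{5.3}$$
We claim that
$$w\le\gamma\ \text{ on }\overline B(y_i,\rho),\qquad w\ge2\gamma\ \text{ on }\partial B(y_i,R).\tag{5.4}$$

For $y\in\overline B(y_i,\rho)$, let $\overline w(x)=\gamma+|x-y|^2/\rho^2$ on $B(y,\rho)$. Then $w\le\overline w$ on the boundary, and $-\Delta(w-\overline w)\le0$ on $\{w>\overline w\}$. The maximum principle gives $w(y)\le\gamma$.

Next, on $B'$ put
$$\underline w(x)=\frac1{4\mu}\Big(\ell^2-|x-x_0|^2-\frac{\ell^2}{32n}\sum_{j=1}^n\log\frac{2\ell}{|x-y_j|}\Big).$$
All the logarithms are nonnegative, and the $j$th equals $32n$ on $\partial B(y_j,3\rho)$. Thus $\underline w\le0\le w$ on $\partial B'$. Also $-\mu\Delta\underline w=1\le-\mu\Delta w$ in $B'$, so $w\ge\underline w$.

On $\partial B(y_i,R)$, the $i$th logarithm equals $8n$. For $j\ne i$ we have $|x-y_j|\ge|i-j|\ell/(8n)$, so the other logarithms sum to at most
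$$2\sum_{k=1}^n\log\frac{16n}k\le2n(1+\log16)\le8n.$$
Therefore $\underline w\ge\frac{\ell^2}{4\mu}\big(\frac34-\frac12\big)=2\gamma$ on this circle. This proves (5.4).

*Step ii) Lower bounds.* By (5.4), the first quantity in (5.1), computed for $u_\lambda$, is at least $\gamma/\omega(R)$.

Let $A_i(\tau)$ be the mean of $w$ on $\partial B(y_i,\tau)$. Then $A_i(R)-A_i(\rho)\ge\gamma$, and $\log(R/\rho)\le26n$. The Cauchy–Schwarz inequality gives
$$\int_{B(y_i,R)}|\nabla w|^2dx\ge\frac{2\pi\gamma^2}{26n}.$$
Moreover, for $\tau\le R$,
$$2\pi\mu\tau A_i'(\tau)=\mu\int_{B(y_i,\tau)}\Delta w\,dx\le\int_{B(y_i,R)}\sigma_\lambda\,dx.$$
Dividing by $\tau$ and integrating over $(\rho,R)$, we see that the last integral is at least $2\pi\mu\gamma/(26n)$. Thus $U=\bigcup_iB(y_i,R)$ satisfies
$$\int_U|\nabla w|^2dx\ge\frac{\gamma^2}5,\qquad\int_U\sigma_\lambda\,dx\ge\frac{\mu\gamma}5,\qquad|U|=4\pi\ell^2ne^{-16n}.$$
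If $F\ge0$ and $\int_UF\ge c>0$, the part of $U$ where $F\ge c/(2|U|)$ contributes at least $c/2$. Hence
$$\int_U\Phi(F)\,dx\ge\frac c2\inf_{\tau\ge c/(2|U|)}\frac{\Phi(\tau)}\tau.$$
We apply this to $F=|\nabla w|^2$ and to $F=\sigma_\lambda$.

Finally, use polar coordinates $(\tau,\vartheta)$ about $y_i$. The second derivative of $w$ in the angular direction $e_\vartheta$ is $\tau^{-1}w_\tau+\tau^{-2}w_{\vartheta\vartheta}$. Integration, first for smooth functions and then by density in $H^2$, gives
$$\int_{B(y_i,R)}D^2w(e_\vartheta,e_\vartheta)\,dx=2\pi\big(A_i(R)-w(y_i)\big)\ge2\pi\gamma.$$
Thus $\int_U|D^2w|\,dx\ge2\pi n\gamma$.

For fixed $\ell$, all four lower bounds tend to infinity with $n$. They do not depend on $a$ or $\lambda$.

*Step iii) Construction of $a$.* Choose discs $B_k=B(x_k,\ell_k)$ shrinking to $x_*$, such that the discs $\overline B(x_k,2\ell_k)$ are disjoint and lie in $D\setminus\{x_*\}$. For each $k$, choose $n_k$ so large that the four bounds of Step ii) exceed $k$. Denote the corresponding objects by $\gamma_k$, $\rho_k$ and $y_{k,i}$.

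Take nonnegative smooth functions $\varphi_k$ and $\chi_k$ as follows. The function $\varphi_k$ is supported in $\bigcup_iB(y_{k,i},3\rho_k)$ and equals $1$ on $\bigcup_iB(y_{k,i},2\rho_k)$. The function $\chi_k$ is supported in $B(x_k,2\ell_k)$ and equals $1$ on $\overline B_k$. Choose positive numbers $\varepsilon_k$, $\lambda_k\le1/k$ and $\delta_k$, in this order, such that
$$\varepsilon_k\|\varphi_k\|_{C^k}\le2^{-k},\qquad\frac{\varepsilon_k\beta(\gamma_k)}{\lambda_k}\ge M_1+\frac{4\mu}{\rho_k^2},\qquad\delta_k\|\chi_k\|_{C^k}\le2^{-k},\qquad\delta_k\beta(1)\le\lambda_k.$$

Let $a_0\ge0$ be a smooth function whose zero set is the closed set $\{x_*\}\cup\bigcup_k\overline B_k$, and define
$$a=a_0+\sum_k(\varepsilon_k\varphi_k+\delta_k\chi_k).$$
Then $a$ is smooth and vanishes only at $x_*$, so $p=a\beta$ satisfies (2.3). Condition (5.3) holds on $B_k$ with $\lambda=\lambda_k$, and (5.2) holds for large $k$. For these $k$, all the quantities in (5.1) exceed $k$. □

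Take $\omega(d)=1/\log(e+1/d)$ and $\Phi(\tau)=\tau\log(e+\tau)$. We obtain a single law for which $\{u_{\lambda_k}\}$ is unbounded in $W^{2,1}(\Omega)$, in every Hölder space and in every $W^{1,s}(\Omega)$ with $s>2$. The pressures are unbounded in every $L^s(\Omega)$ with $s>1$, although they converge in $L^1(\Omega)$ by Corollary 4.1. In particular, (3.1) cannot be omitted from Theorem 3.2 or from Theorem 4.1 c).

In mechanical terms, a stiff layer always reproduces the displacement of a membrane on a rigid obstacle. Under (4.3), it reproduces the pressure exactly when, on the loaded part of the obstacle, its response to a small penetration $r$ is asymptotically uniform over distances of order $\sqrt r$.
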